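# Stability of IoT Enabled Poisson Cellular Uplinks Without Independence Approximations: The Exact Scalability Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Internet of Things (IoT) devices that share a cellular uplink form an infinite system of interacting queues. Existing stability conditions for such systems either treat the queues as independent or leave a wide gap between necessity and sufficiency. This paper analyzes the interacting system itself, for Poisson base stations and devices, Rayleigh fading, full path-loss inversion, positive noise, and at least one device per base station on average. Let $a^*(\varepsilon)$ be the largest arrival rate at which at most a fraction $\varepsilon$ of the devices is unstable. For persistent transmission, a fixed device density and small $\varepsilon$, we determine $a^*(\varepsilon)$ within a factor $O(\log(1/\varepsilon))$ in terms of a weighted core number of the deployment. We also show that the unstable fraction decays as a power of the arrival rate $a$, and we give a variational formula for the exponent. As $\varepsilon\to0$ and $\log(1/a)/\log(1/\varepsilon)\to\infty$, the largest supportable density is asymptotic to an identified constant times $\log(1/a)/\log(1/\varepsilon)$. In the same limit, power ramping with fixed levels has the same order, whereas tuned backoff attains order $1/(a\log(1/\varepsilon))$.

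**Index Terms:** IoT, random access, interacting queues, stability, stochastic geometry, core number, large deviations.

## I. Introduction

Cellular networks are expected to connect very large numbers of devices, each of which reports only occasionally. Such devices transmit without scheduling, so every backlogged device slows the service of the others. The number of devices that the uplink can support therefore depends jointly on the geometry of the deployment and on the dynamics of the buffers.

Gharbieh, ElSawy, Bader and Alouini [1] introduced a spatiotemporal model for this problem. They neglect spatial and temporal correlations, assign all devices a common success probability, and compute it by a fixed-point iteration. For persistent transmission at arrival rate $a$, their sufficient condition for stability allows a density of order $\log(1/a)$. Their necessary condition allows a density $1/a$ times larger [1, Lemma 2]. Later models let the success probability depend on location, but still decouple the queues [3]–[5].

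Rigorous results are known for finite systems [6], [9]–[11], for one cell with adaptive rates [7], and for processor-sharing queues on grids [8]. In a static Poisson network some queues are always unstable. Zhong, Haenggi, Quek and Zhang [2] therefore introduced $\varepsilon$-stability, which tolerates a fraction $\varepsilon$ of unstable queues. For bipolar networks, [2] and [3] bound the critical arrival rate using a *dominant* system, where everyone always transmits, and a *favorable* system, where nobody retransmits. The exact critical rate is stated as an open question in [3].

This paper treats that question for the cellular model of [1] when $\varepsilon$ is small, with no independence approximation. To our knowledge, it gives the first asymptotically matching necessary and sufficient conditions for this network.

### A. Methodology, Contribution, and Organization

A finite group of devices is unstable if its members, once all backlogged, jam one another below the arrival rate. We show that this is essentially the only cause of instability. Congested regions are rare, so they can be separated from the rest of the plane. If no jamming group contains the typical device, its queue can then be drained by an ordering argument. The contributions are as follows.

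- For persistent transmission, fixed density and small $\varepsilon$, the critical arrival rate is determined within a factor $O(\log(1/\varepsilon))$ (Theorem 1).
- The exact decay exponent of the unstable fraction is obtained, uniformly over densities of at least one device per base station (Theorem 2). Both the dominant and the favorable bounds miss the critical rate by a power of $\varepsilon$ (Remark 1).
- As $\varepsilon\to0$ and $\log(1/a)/\log(1/\varepsilon)\to\infty$, the necessary and sufficient densities for $\varepsilon$-stability agree within a factor $1+o(1)$ (Corollary 1).
- In that limit, the order of the maximum density is found for power ramping and for optimized backoff (Theorems 3 and 4).

Several ingredients are borrowed. Saturating some queues and treating the others in sequence goes back to [9]–[11]. Cores and their computation by repeated deletion come from graph theory [12]–[14]. The fact that a large Poisson–Voronoi cell is nearly circular and requires an empty region four times its area is known from [15].

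Section II gives the model and Section III the tools. Section IV treats the three transmission schemes. Section V evaluates the constants, and Section VI concludes.

## II. System Model and Assumptions

### A. Spatial and Physical Layer Parameters

Base stations (BSs) and devices form independent Poisson processes $\Psi$ and $\Phi_0$ in $\mathbb R^2$. By scaling, their intensities are $1$ and $\alpha$. We assume $\alpha\ge1$. A typical device $o$ is added at the origin, and $\Phi=\Phi_0\cup\{o\}$. The BS nearest to $y$ is $b(y)$, at distance $r(y)$. We write $B(y,u)$ for a closed disc, and $|\cdot|$ for norm, area or cardinality.

Devices invert their path loss, whose exponent is $\eta>2$. Thus BS $b$ receives device $y$ with mean power $\rho\,(r(y)/|y-b|)^\eta$. Fading is Rayleigh and independent over links and slots. In each slot, every device independently picks one of $n$ orthogonal codes uniformly. A packet is decoded if its signal-to-interference-plus-noise ratio (SINR) at the nearest BS exceeds $\theta>0$. The noise power is $\sigma^2>0$. Put

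$$
\nu=e^{-\theta\sigma^2/\rho},\qquad g(v)=-\log\Big(1-\frac{\theta v^\eta}{n(1+\theta v^\eta)}\Big),\qquad \kappa=g(1).
$$

The function $g$ is increasing and Lipschitz on $[0,1]$. By convexity of $-\log(1-x)$,

$$
g(v)\le\kappa G(v),\qquad\text{where } G(v)=\frac{(1+\theta)v^\eta}{1+\theta v^\eta}.
$$

For $A\subset\Phi$, define the *loads* at BS $b$ and at device $i$ by

$$
I_b(A)=\sum_{y\in A}g\Big(\frac{r(y)}{|y-b|}\Big),\qquad \ell_i(A)=I_{b(i)}(A\setminus\{i\}).
$$

They are almost surely finite because $\eta>2$. We say that $i$ *passes against* $A$ in a slot if that slot's codes and fading give it SINR above $\theta$ when exactly $A\setminus\{i\}$ interferes. Averaging over codes and fading gives the standard identity

$$
\mathbb P(i\text{ passes against }A\mid\Psi,\Phi)=\nu e^{-\ell_i(A)}.\tag{1}
$$

### B. MAC Layer Parameters

Buffers are infinite and start empty. Let $Q_i(\tau)$ be the backlog of device $i$ at the start of slot $\tau$. At the end of the slot it receives $X_i(\tau)$ packets, where the $X_i(\tau)$ are independent Bernoulli($a$) variables. Failed packets stay in the buffer. We consider the three schemes of [1].

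1. **Baseline.** Every backlogged device transmits in every slot.
2. **Power ramping.** As in the baseline, but $\rho$ cycles through fixed levels in $[\rho_{\min},\rho_{\max}]$ after failures and is reset after a success.
3. **Backoff.** A new head-of-line packet is sent at once. After a failure the device waits $N$ slots, and then retries with probability $q$ per slot.

The baseline scheme is assumed until Section IV-B. Positive constants $c,C$ may change from line to line. They depend only on the physical layer parameters, and not on $\alpha$, unless stated otherwise.

## III. Outline of the Analytical Framework

### A. Queueing Analysis

Fix the locations. A device is *stable* if the laws of $Q_i(\tau)$, $\tau\ge0$, are tight. Define the *core number* of the typical device by

$$
h=\sup\Big\{\min_{j\in J}\ell_j(J):\ J\subset\Phi\text{ finite},\ o\in J\Big\}.\tag{2}
$$

It depends only on the locations, and $h\le\ell_o(\Phi)$.

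**Lemma 1.** *If $a>\nu e^{-h}$, then $\liminf_\tau Q_o(\tau)/\tau>0$ almost surely.*

*Proof.* Choose a finite $J\ni o$ with $\nu e^{-\ell_j(J)}<a$ for all $j\in J$. Let $Y_j(\tau)$ indicate that $j$ passes against $J$ in slot $\tau$. For an integer $K$, let $E_s$ be the event that, for every $j\in J$:

- in each of the slots $s,\dots,s+K-1$, device $j$ receives a packet and fails against the empty set;
- $\sum_{u=s+K}^{\tau}(X_j(u)-Y_j(u))>-K$ for all $\tau\ge s+K$.

The two requirements are independent. The first has positive probability because $\nu<1$. The second has positive probability for large $K$, by (1) and the strong law. The slot variables are i.i.d. in time, so by ergodicity some $E_s$ occurs almost surely.

While all of $J$ is backlogged, a departure from $j$ requires $Y_j=1$. On $E_s$, induction therefore gives

$$
Q_j(\tau+1)\ge K+\sum_{u=s+K}^{\tau}(X_j(u)-Y_j(u))>0
$$

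for all $j\in J$ and $\tau\ge s+K$. The sum grows linearly. ∎

**Lemma 2.** *Let $i_1,\dots,i_m$ be distinct devices. Put $\ell^{(k)}=\ell_{i_k}(\Phi\setminus\{i_1,\dots,i_{k-1}\})$ and $Z=\sum_ke^{\ell^{(k)}}$. If $aZ<\nu$, then all these devices are stable.*

*Proof.* Let $V(\tau)=\sum_ke^{\ell^{(k)}}Q_{i_k}(\tau)$. If $V(\tau)>0$, let $i_k$ be the first backlogged device in the list. Its predecessors are silent, so by (1) it succeeds with conditional probability at least $\nu e^{-\ell^{(k)}}$. The conditional drift of $V$ is then at most $aZ-\nu<0$.

The increments of $V$ are bounded by $Z$. Hence, for some $s>0$ and $\vartheta<1$,

$$
\mathbb Ee^{sV(\tau+1)}\le\vartheta\,\mathbb Ee^{sV(\tau)}+e^{sZ}.
$$

Thus $\sup_\tau\mathbb Ee^{sV(\tau)}<\infty$. ∎

### B. Stochastic Geometry Analysis

For a load level $t$, we always write $T=t/\alpha$. Call a BS *heavy* if $I_b(\Phi)>t/2$. Let $\zeta=(\eta-2)/2$. The next lemma separates the heavy BSs near the origin from the rest of the network.

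**Lemma 3.** *For every $M\ge1$ there are $c,C$, depending also on $M$, with the following property. Let $T\ge C$ and $C\le w\le e^{cT}$. With probability at least $1-e^{-MT}$, there is a set $\mathcal B\ni b(o)$ of BSs such that, with $\Lambda$ the set of devices they serve:*

*(a) $\mathcal B\cup\Lambda\subset B(0,4w\sqrt T)$ and $|\Lambda|\le Cw^2t$;*

*(b) $|\mathcal B|\le e^{t/2}$, and at most $CT$ members of $\mathcal B$ are heavy;*

*(c) $I_b(\Phi\setminus\Lambda)\le Cw^{-\zeta}t$ for every heavy $b\in\mathcal B$.*

*Moreover, for all $t>0$,*

$$
\mathbb P(\ell_o(\Phi)>t)\le Ce^{-ct/\alpha}.\tag{3}
$$

*Proof.* See Appendix A. ∎

### C. The Iterative Solution

The list required by Lemma 2 is produced by repeated deletion.

> **Algorithm 1.** The input is a finite set $\Lambda\subset\Phi$ and a level $x$.
> 1. Set $A=\Phi$.
> 2. While some $i\in A\cap\Lambda$ has $\ell_i(A)\le x$, append $i$ to the list and delete it from $A$.
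> 3. Return the list and the set of survivors $A\cap\Lambda$.

If the algorithm starts from $A=\Lambda$ instead, the survivors form the largest $J\subset\Lambda$ with $\ell_j(J)>x$ for all $j\in J$. So $h$ is the increasing limit of quantities computable in finite windows, without simulating any queue.

### D. Performance Metrics

Let $U$ be the probability that $o$ is not stable. This is the fraction of unstable devices. The critical arrival rate and the maximum density are

$$
a^*(\varepsilon)=\sup\{a:U\le\varepsilon\},\qquad \alpha^*(a,\varepsilon)=\sup\{\alpha\ge1:U\le\varepsilon\}.
$$

We also write

$$
L=\log(\nu/a),\qquad H(\varepsilon)=\inf\{t\ge0:\mathbb P(h>t)\le\varepsilon\}.
$$

The criterion in [1] compares $a$ with a spatially averaged service rate. In the actual network, cells can hold arbitrarily many devices, so Lemma 1 gives $U>0$ for every $a>0$. This is why a tolerance $\varepsilon$ is needed.

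## IV. Performance Analysis

### A. Baseline Scheme

We first reduce the queueing problem to the distribution of $h$.

**Lemma 4.** *One always has $U\ge\mathbb P(h>L)$. Conversely, for every $M\ge1$ there are $c,C$, depending also on $M$, such that*

$$
U\le\mathbb P(h>t)+e^{-MT}
$$

*whenever $T\ge C$ and $L\ge t+te^{-cT}+\log(CT)$.*

*Proof.* The first claim follows from Lemma 1.

For the second, apply Lemma 3 with the largest allowed $w$. After decreasing $c$, the bound in (c) is at most $\Delta=te^{-cT}$. Work on the event of that lemma, assume $h\le t$, and run Algorithm 1 on $\Lambda$ at level $t+\Delta$.

Let $J$ be the set of survivors. Each $j\in J$ has $\ell_j(J\cup(\Phi\setminus\Lambda))>t+\Delta$. Its BS is therefore heavy, and (c) gives $\ell_j(J)>t$. Since $h\le t$, the device $o$ is not in $J$. Hence it is in the list.

Now consider the listed devices served by one BS $b$. At the time of its deletion, each has load $I_b(A)-\kappa$, and its deletion lowers $I_b(A)$ by $\kappa$. Their successive values $\ell^{(k)}$ thus decrease by at least $\kappa$. The first value is at most $t+\Delta$, and it is at most $t/2$ if $b$ is not heavy. By (b),

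$$
Z\le\frac{CTe^{t+\Delta}+e^{t/2}e^{t/2}}{1-e^{-\kappa}}<C'Te^{t+\Delta}.
$$

If $L\ge t+\Delta+\log(C'T)$, then $aZ<\nu$, and $o$ is stable by Lemma 2. ∎

The error term in Lemma 4 can be absorbed because the distribution of $h$ has no wide gaps.

**Lemma 5.** *For fixed $\alpha$, there is $C_\alpha\ge1$ such that $\mathbb P(t<h\le t+\kappa)\ge e^{-C_\alpha t}$ for all large $t$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *Consider the baseline scheme with fixed $\alpha\ge1$. There are $C,\varepsilon_0>0$, depending also on $\alpha$, such that for all $0<\varepsilon\le\varepsilon_0$,*

$$
\frac{\nu e^{-H(\varepsilon)}}{C\log(1/\varepsilon)}\ \le\ a^*(\varepsilon)\ \le\ \nu e^{-H(\varepsilon)}.
$$

*The upper bound holds for every $\varepsilon\in(0,1)$.*

*Proof.* Write $H=H(\varepsilon)$. If $L<H$, then $U\ge\mathbb P(h>L)>\varepsilon$. This gives the upper bound.

By (3) and Lemma 5, $H$ is of order $\log(1/\varepsilon)$. Take $t=H+\kappa$ and $M=\alpha C_\alpha$. Lemma 5 gives

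$$
\mathbb P(h>t)+e^{-MT}\le\varepsilon-e^{-C_\alpha H}+e^{-C_\alpha t}\le\varepsilon.
$$

The term $te^{-ct/\alpha}$ is bounded in $t$. Lemma 4 therefore gives $U\le\varepsilon$ whenever $L\ge H+\log(C\log(1/\varepsilon))$. ∎

We next identify the exponent. A *pattern* $P=(S,D)$ consists of a finite nonempty set $S\subset\mathbb R^2$ and a compact set $D$ of positive area. It represents BSs at $S$ that serve a jamming group occupying $D$. Put

$$
d(y)=\operatorname{dist}(y,S),\qquad g_b(y)=g\Big(\frac{d(y)}{|y-b|}\Big),\qquad F=\bigcup_{y\in D}B(y,d(y)).
$$

The region $F$ is the one that must be free of other BSs. Define

$$
\gamma(P)=\max\Big\{\sum_{b\in S}s_b:\ s_b\ge0,\ \ \alpha\int_D\big(e^{\sum_bs_bg_b(y)}-1\big)\,dy\le|F|\Big\},\qquad \gamma=\inf_P\gamma(P).\tag{4}
$$

For comparison with the dominant system, let

$$
\Gamma(s)=\int_0^1\frac{s\,g'(v)e^{sg(v)}}{(1+v)^2}\,dv,\qquad \chi=1+8\int_0^1\frac{G(v)}{(1+v)^3}\,dv,
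$$

and let $\gamma_{\rm dom}$ be the positive solution of $\alpha\Gamma(s)=1$.

**Lemma 6.** *There is $c>0$ such that, for all $\alpha\ge1$,*

$$
\frac1\kappa\log\Big(1+\frac4{\chi\alpha}\Big)\le\gamma_{\rm dom},\qquad (1+c)\,\gamma_{\rm dom}\le\gamma\le\frac1\kappa\log\Big(1+\frac4\alpha\Big).
$$

*In particular, $\gamma$ and $\gamma_{\rm dom}$ are of order $1/\alpha$.*

*Proof.* See Appendix C. ∎

**Lemma 7.** *As $t/\alpha\to\infty$, uniformly in $\alpha\ge1$,*

$$
\mathbb P(h>t)=e^{-(1+o(1))\gamma t},\qquad \mathbb P(\ell_o(\Phi)>t)\ge e^{-(1+o(1))\gamma_{\rm dom}t}.
$$

*Also, if $k/\alpha\ge C$, then $b(o)$ serves more than $k$ devices with probability at least $e^{-Ck/\alpha}$.*

*Proof.* See Appendix D. ∎

**Theorem 2.** *For the baseline scheme, uniformly in $\alpha\ge1$,*

$$
U=(a/\nu)^{(1+o(1))\gamma}\quad\text{as }L/\alpha\to\infty,
$$

$$
a^*(\varepsilon)=\nu\,\varepsilon^{(1+o(1))/\gamma}\quad\text{as }\varepsilon\to0.
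$$

*Proof.* Lemmas 4 and 7 give $U\ge e^{-(1+o(1))\gamma L}$. For the reverse bound, fix $\delta\in(0,1)$, and take $t=(1-\delta)L$ and $M=\max(1,4/\kappa)$. The hypotheses of Lemma 4 hold for large $L/\alpha$, and $e^{-MT}\le e^{-\gamma t}$ by Lemma 6. Apply Lemma 7 and let $\delta\to0$.

Now put $L_\pm=(1\pm\delta)\log(1/\varepsilon)/\gamma$. By Lemma 6, $L_\pm/\alpha\to\infty$ uniformly as $\varepsilon\to0$. For small $\varepsilon$ we get $U\le\varepsilon$ at $L=L_+$, and $U\ge\mathbb P(h>L_-)>\varepsilon$ for every $L\le L_-$. ∎

**Corollary 1.** *Let*

$$
\Xi=\sup_P\ \frac1{|F|}\min_{b\in S}\int_Dg_b(y)\,dy.
$$

*Then $\kappa/4\le\Xi\le\chi\kappa/4$. For the baseline scheme, as $\varepsilon\to0$ and $\log(1/a)/\log(1/\varepsilon)\to\infty$,*

$$
\alpha^*(a,\varepsilon)=(1+o(1))\,\frac{\log(1/a)}{\Xi\,\log(1/\varepsilon)}.
$$

*Proof.* The *disc pattern* $S=\{0\}$, $D=B(0,1)$ has $|F|=4\pi$, so $\Xi\ge\kappa/4$. Using $e^x-1\ge x$ in (4) gives $\gamma\le1/(\alpha\Xi)$. With Lemma 6, letting $\alpha\to\infty$, this gives $\Xi\le\chi\kappa/4$.

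In any pattern, put weight $s=e^{-4/\alpha}/(\alpha\Xi)$ on a point $b$ minimizing $\int_Dg_b$, and zero weight elsewhere. Since $sg_b\le4/\alpha$, we have $e^{sg_b}-1\le e^{4/\alpha}sg_b$. So these weights are feasible in (4). Hence $\alpha\gamma\to1/\Xi$ as $\alpha\to\infty$.

Put $\alpha_\pm=(1\pm\delta)L/(\Xi\log(1/\varepsilon))$. Both $\alpha_\pm$ and $L/\alpha_\pm$ tend to infinity. Theorem 2 eventually gives $U\le\varepsilon$ at $\alpha_-$. Lemma 7 eventually gives $\mathbb P(h>L)>\varepsilon$ at $\alpha_+$. Adding devices cannot decrease $h$, so $U>\varepsilon$ for all $\alpha\ge\alpha_+$. Finally, $L\sim\log(1/a)$. ∎

**Remark 1.** Apply the two comparison systems of [2], [3] to the present network.

- The dominant system certifies $\varepsilon$-stability only if $\mathbb P(\ell_o(\Phi)>L)\le\varepsilon$. By Lemmas 6 and 7 and Theorem 2, the rates it certifies are smaller than $a^*(\varepsilon)$ by a factor of at least $\varepsilon^{-c\alpha}$ for small $\varepsilon$.
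- In the favorable system, Jensen's inequality gives $o$ a success probability of at least $\nu e^{-a\ell_o(\Phi)}$. By (3), the resulting necessary condition admits $a=c/(\alpha\log(1/\varepsilon))$. The true critical rate is only $\varepsilon^{\Theta(\alpha)}$.

Thus Theorems 1 and 2 improve both bounds by a power of $\varepsilon$.

### B. Power-Ramping Scheme

**Theorem 3.** *For power ramping with fixed positive levels, as $\varepsilon\to0$ and $\log(1/a)/\log(1/\varepsilon)\to\infty$,*

$$
\alpha^*(a,\varepsilon)=\Theta\Big(\frac{\log(1/a)}{\log(1/\varepsilon)}\Big).
$$

*Proof.* Consider two baseline networks. The lenient one has parameters $(\rho_{\min},\theta\rho_{\min}/\rho_{\max})$ in place of $(\rho,\theta)$, and the strict one has $(\rho_{\max},\theta\rho_{\max}/\rho_{\min})$. Give all three networks the same arrivals, codes and fading.

Against a given set of interferers, success in the strict network implies success under ramping, whatever the current levels. That in turn implies success in the lenient network. We claim that $Q^{\rm lenient}\le Q^{\rm ramp}\le Q^{\rm strict}$ coordinatewise at all times.

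Indeed, at most one packet leaves a queue per slot, so the order could only break at a device with equal positive backlogs in two networks. There, the smaller network has fewer interferers and an easier test. A departure in the larger network therefore forces one in the smaller. This proves the claim, and Corollary 1 applies to both baseline networks. ∎

### C. Backoff Scheme

**Theorem 4.** *Let $\varepsilon\to0$ and $a\log(1/\varepsilon)\to0$. Backoff with $N=0$ and $q=3a/\nu$ gives*

$$
\alpha^*(a,\varepsilon)=\Theta\Big(\frac1{a\log(1/\varepsilon)}\Big).
$$

*No choice of $(N,q)$ gives a larger order.*

*Proof.* For the lower bound, give each device an independent retry coin of bias $q$ in every slot. Extend all slot variables to negative times. Let $Y_j(\tau)\in\{0,1\}$ be the smallest process that equals $1$ in each of these cases:

- the coin of $j$ succeeds in slot $\tau$;
- $X_j(\tau-1)=1$;
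- $Y_j(\tau-1)=1$ and $j$ passes against the empty set in slot $\tau-1$.

By induction, $j$ transmits only when $Y_j=1$. The process is stationary and $\mathbb EY_j\le q+a+\nu\,\mathbb EY_j$. Hence $\mathbb EY_j\le(q+a)/(1-\nu)$.

Let $W(\tau)$ indicate that the coin of $o$ succeeds and that $o$ passes against $\{j:Y_j(\tau)=1\}$. Then

$$
Q_o(\tau+1)\le(Q_o(\tau)-W(\tau))^++X_o(\tau).
$$

Given the locations, $(X_o,W)$ is stationary and ergodic. Loynes' theorem [16] states that a queue driven by such a sequence is stable if its mean service exceeds its mean input. By (1) and Jensen's inequality,

$$
\mathbb EW\ge q\nu\exp\Big(-\frac{q+a}{1-\nu}\,\ell_o(\Phi)\Big).
$$

This is at least $3a/e>a$ when $\ell_o(\Phi)\le\nu(1-\nu)/(4a)$. Now (3) gives $U\le Ce^{-c/(a\alpha)}$, which proves the lower bound.

For the upper bound, a decoded packet carries more than a fraction $\theta/(1+\theta)$ of the power received on its code. A BS thus decodes at most $n(1+1/\theta)$ packets per slot. Each stable device has throughput $a$, so a cell contains at most $k=n(1+1/\theta)/a$ stable devices.

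By the mass transport principle, $U$ equals the expected unstable fraction in the cell of $o$. So $U$ is at least half the probability that this cell has more than $2k$ devices. By Lemma 7, that probability exceeds $2\varepsilon$ at $\alpha=C'/(a\log(1/\varepsilon))$, for a large constant $C'$ and small $\varepsilon$. It increases with $\alpha$. ∎

## V. Numerical Results

In the limit of Corollary 1, the maximum number of devices per BS per code is asymptotic to $(n\Xi)^{-1}\log(1/a)/\log(1/\varepsilon)$. The table evaluates the bounds on $(n\Xi)^{-1}$ for $\eta=4$ and $n=64$, the values used in [1]. The values of $\chi$ are obtained by quadrature.

| $\theta$ | $\chi$ | Lower bound $4/(\chi n\kappa)$ | Upper bound $4/(n\kappa)$ |
|---|---|---|---|
| $-20$ dB | 1.27 | 317 | 404 |
| $-10$ dB | 1.28 | 34 | 44 |
| $0$ dB | 1.38 | 5.8 | 8.0 |

The numerical study in [1] found that backoff brings no scalability gain. Corollary 1 and Theorem 4 show that this finding does not extend to very sporadic traffic. There, tuned backoff multiplies the supportable density by a factor of order $1/(a\log(1/a))$.

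## VI. Conclusions

When few unstable devices are tolerated, the stability of the persistent Poisson uplink is governed by a static core number. At fixed density, this number gives the critical arrival rate up to a logarithmic factor. Its tail gives the exact exponent of the unstable fraction and the leading term of the maximum density for very sporadic traffic.

Three questions are not settled here: whether the logarithmic factor in Theorem 1 can be removed, whether the disc pattern is optimal in (4) for practical parameters, and what the exact frontier is at a fixed tolerance $\varepsilon$.

## Appendix

### A. Proof of Lemma 3

Tile the plane with squares of side $\delta\sqrt T$. The constant $\delta\le1/2$ is fixed below, independently of $M$. Put $W=w\sqrt T$. For a square with center $z$, put $T_z=T+\log(1+|z|)$.

*Regularity.* Let $\mathcal R$ be the event that every square contains at most $C_1\alpha T_z$ devices and at most $C_1T_z$ BSs, and that $r(y)^2\le C_1T_z$ throughout it. We use

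$$
\mathbb P(\mathrm{Poisson}(\mu)>k)\le e^{2\mu-k},\qquad \mathbb P(r(z)>u)=e^{-\pi u^2}.
$$

For large $C_1$, a given square violates the conditions with probability at most $3e^{-(M+3)T_z}$. Summing over the squares gives $\mathbb P(\mathcal R^c)\le\frac12e^{-MT}$ for large $T$.

*Distant devices.* Assume $\mathcal R$, and let $b\in\Psi\cap B(0,3W)$. A square whose center is at distance $u\ge\sqrt T$ from $b$ has $T_z\le CT(1+\log(u/\sqrt T))$, because $\log W\le CT$. Its contribution to the load at $b$ is at most

$$
C\alpha T_z^{1+\eta/2}u^{-\eta}\le Ct\,(\sqrt T/u)^{2+\zeta}.
$$

Summing over squares,

$$
I_b\big(\Phi\setminus B(b,s\sqrt T)\big)\le C_2\,t\,s^{-\zeta}\qquad(s\ge2).\tag{5}
$$

Fix $K\ge2$ with $C_2K^{-\zeta}\le1/4$.

*Bad squares.* Call a square *bad* if it contains no BS, or more than $2\delta^2t$ points of $\Phi_0$. Squares are bad independently, each with probability at most $2e^{-\delta^2T/3}$.

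Suppose that no bad square meets $B(b,K\sqrt T)$. Then $r(y)\le\delta\sqrt{2T}$ in this disc. Summing over rings of squares around $b$, the points of $\Phi_0$ in the disc contribute at most

$$
C\delta^2t\Big(1+\sum_{k\ge1}k^{1-\eta}\Big),
$$

where $C$ depends on neither $\delta$ nor $M$. Fix $\delta$ so that this is at most $t/8$. The device $o$ contributes at most $\kappa\le t/8$. With (5), this shows that $b$ is not heavy.

Thus, on $\mathcal R$, every heavy BS in $B(0,3W)$ lies within $(K+1)\sqrt T$ of the center of a bad square meeting $B(0,4W)$. Also $|b(o)|\le C\sqrt T$ on $\mathcal R$. Hence $\ell_o(\Phi)>t$ requires either $\mathcal R^c$ or a bad square among a bounded number near the origin. This proves (3).

*Separation.* At most $Cw^2$ squares meet $B(0,4W)$. Take $c=\delta^2/12$. The probability that at least $m$ of these squares are bad is at most $(Ce^{-\delta^2T/6})^m$. For a suitable constant $m$ and large $T$, this is at most $\frac12e^{-MT}$.

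Assume $\mathcal R$ and that fewer than $m$ of them are bad. Split $[W,3W]$ into $m$ equal intervals. The midpoint $R$ of one of them satisfies $\big||z|-R\big|\ge W/m$ for all these bad centers $z$. Set $\mathcal B=\Psi\cap B(0,R)$.

For large $w$, every heavy $b\in\mathcal B$ satisfies $R-|b|\ge W/(2m)$. If $y\in\Phi\setminus\Lambda$, then $b(y)\notin B(0,R)$, so

$$
2|y-b|\ge|y-b|+|y-b(y)|\ge W/(2m).
$$

Now (5) gives (c).

On $\mathcal R$ and for large $w$, we have $r(o)<W$, and $r(y)<|y|/4$ whenever $|y|>4W$. Hence $b(o)\in\mathcal B$ and $\Lambda\subset B(0,4W)$. The counting bounds in $\mathcal R$ give $|\Lambda|\le Cw^2t$ and $|\mathcal B|\le Cw^2T\le e^{t/2}$. Finally, the heavy members of $\mathcal B$ occupy a bounded number of squares, each containing at most $CT$ BSs. This proves (a) and (b). ∎

### B. Proof of Lemma 5

Let $k=\lfloor t/\kappa\rfloor+1$, and define $R$ by $\pi\alpha R^2=k$. Consider the event that:

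- there is exactly one BS in $B(0,1)$ and no other BS in $B(0,2R+2)$;
- there is no device in $B(0,2R+2)\setminus B(0,R)$.

It has probability at least $e^{-Ct}$ for large $t$. On this event, $b(o)$ serves all of $B(0,R)$.

For $|y|>2R+2$, half of every disc about $y$ lies outside the conditioned region. So the conditional mean of $r(y)^\eta$ is bounded. The devices outside $B(0,R)$ therefore put a mean load of at most $C\alpha R^{2-\eta}$ on $b(o)$. For large $t$, this load is at most $t$ with conditional probability at least $1/2$. Fix such a configuration.

Add independent uniform points of $B(0,R)$ one at a time. Let $h_j$ be the core number when $o$ and the first $j$ points are the only devices in that disc. Then $h_0\le t$ and $h_k\ge k\kappa>t$. Deleting the newest point from a set $J$ in (2) shows that $h_{j+1}\le h_j+\kappa$. Hence $h_j\in(t,t+\kappa]$ for some $j\le k$.

The actual number of points of $\Phi_0$ in the disc is an independent Poisson($k$) variable. It takes each value $j\le k$ with probability at least $e^{-k}$. Thus $\mathbb P(t<h\le t+\kappa)\ge\frac12e^{-Ct-k}$. ∎

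### C. Proof of Lemma 6

The disc pattern has $\gamma(P)=\kappa^{-1}\log(1+4/\alpha)$, which gives the last inequality. Integration by parts gives

$$
\Gamma(s)=\frac{e^{s\kappa}-1}4+2\int_0^1\frac{e^{sg(v)}-1}{(1+v)^3}\,dv.
$$

By convexity, $e^{sg(v)}-1\le G(v)(e^{s\kappa}-1)$. Hence $\frac14(e^{s\kappa}-1)\le\Gamma(s)\le\frac\chi4(e^{s\kappa}-1)$. This gives the first inequality, and also $\gamma_{\rm dom}\le4/\kappa$.

For the middle inequality, fix a pattern. Identify the plane with $\mathbb C$, and translate so that a leftmost point of $S$ is $0$. Let $E_v=\{y\in D:d(y)\ge v|y|\}$. Then

$$
\int_D(e^{sg_0}-1)=\int_0^1|E_v|\,s\,g'(v)e^{sg(v)}\,dv.\tag{6}
$$

If $|z-1|\le v$, then $zE_v\subset F$. In particular, $|E_v|\le|F|/(1+v)^2$. We improve this for $v\in[1/3,1/2]$.

Let $k$ be a large absolute constant. Divide the plane into sectors $V_1,\dots,V_k$ of angle $\phi=2\pi/k$, numbered counterclockwise, with $V_1$ centered on the negative real axis. Put $f_j=|F\cap V_j|$, with indices modulo $k$. Then $|E_v\cap V_j|\le f_j/(1+v)^2$.

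*Case 1: $f_1\ge|F|/(2k)$.* Since $S$ lies in the right half-plane, $d(y)\ge\frac34|y|$ on $V_1$. So $\frac74(E_v\cap V_1)\subset F\cap V_1$, and

$$
|E_v\cap V_1|\le\frac{36}{49}\cdot\frac{f_1}{(1+v)^2}.
$$

*Case 2: $f_1<|F|/(2k)$.* Put $x=\cos\phi+\sqrt{v^2-\sin^2\phi}$, so that $x\ge(1+v)(1-C/k^2)$. Both $x$ and $xe^{\mathrm i\phi}$ lie in $B(1,v)$. Hence $x^2|E_v\cap V_j|\le\min(f_j,f_{j+1})$. Since $\max_jf_j\ge|F|/k$,

$$
x^2|E_v|\le|F|-\frac12\sum_j|f_j-f_{j+1}|\le\Big(1-\frac1{2k}\Big)|F|.
$$

In both cases, for large $k$,

$$
|E_v|\le\Big(1-\frac1{8k}\Big)\frac{|F|}{(1+v)^2}.
$$

For $0<s\le8/\kappa$, the interval $[1/3,1/2]$ carries at least a fixed positive fraction of the integral defining $\Gamma(s)$. So (6) is at most $(1-c')\Gamma(s)|F|$, with $c'>0$ independent of the pattern.

Finally, $\alpha\Gamma((1+c)\gamma_{\rm dom})\le(1+c)e^{4c}$. For small $c$, the single weight $s_0=(1+c)\gamma_{\rm dom}$ is therefore feasible in (4). ∎

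### D. Proof of Lemma 7

Fix $\delta\in(0,1/7)$. For a pattern $P$, let $(s_b)$ attain the maximum in (4), and put $\varphi=\sum_bs_bg_b$. The constraint is tight, so

$$
\alpha\int_D(e^\varphi-1)=|F|.\tag{7}
$$

Lemma 6 and the inequality $e^x-1\ge x$ give $c/\alpha\le\gamma(P)\le C_P/\alpha$. In particular, $0\le\varphi\le\kappa C_P/\alpha$.

**Step 1: a lower bound from one pattern.** Translate so that $0\in D$. Put $m_b=\int_Dg_be^\varphi$ and $m=\min_bm_b$. If $s_b>0$, then $m_b=m$. Otherwise, moving a little weight from $b$ to a minimizer would make the constraint slack, contradicting maximality.

Define $R$ by $\alpha R^2m=(1+\delta)t$. Then $R^2$ is of order $T$, uniformly in $\alpha$.

Require exactly one BS in each disc $B(Rb,1)$, $b\in S$, and no other BS within distance $2$ of $R(F\cup S)$. Since $F\cup S$ is compact, this has probability at least $\exp(-R^2(|F|+o(1)))$.

On this event, a device at $Ry$ with $y\in D$ is served by one of the designated BSs. Its contribution to the load at the BS near $Rb$ is at least

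$$
g_b^R(y)=g\Big(\frac{(Rd(y)-1)^+}{R|y-b|+1}\Big),
$$

which increases to $g_b(y)$ almost everywhere as $R\to\infty$.

Change the device intensity at $Ry$, $y\in D$, from $\alpha$ to $\alpha e^{\varphi(y)}$. In the following sums, $Ry$ runs over $\Phi_0\cap RD$. Under the new law:

- $\sum g_b^R(y)$ has mean at least $(1+\delta-o(1))t$ and variance $O(t)$;
- $\sum\varphi(y)$ has mean $\alpha R^2\sum_bs_bm_b=(1+\delta)\gamma(P)t$ and variance $O(t/\alpha^2)$.

By Chebyshev's inequality, with probability at least $1/2$ we have $\sum g_b^R>t+\kappa$ for every $b$, and $\sum\varphi\le(1+2\delta)\gamma(P)t$. The set $J=\Phi\cap RD$ then shows that $h>t$.

By (7), the density of the original law with respect to the new one is $\exp(-\sum\varphi+R^2|F|)$. Multiplying by the probability of the BS event cancels the term $R^2|F|$. Since $\delta$ is arbitrary, for each fixed $P$ and uniformly in $\alpha$,

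$$
\mathbb P(h>t)\ge e^{-(1+o(1))\gamma(P)t}.\tag{8}
$$

For the disc pattern, $b(o)$ serves all of $J$, and $|J|>t/\kappa$. Taking $t=\kappa k$ proves the last assertion of the lemma.

For $\ell_o(\Phi)$, repeat the argument with one BS in $B(0,1)$ and no other in $B(0,R+2)$. A device at $Ry$ with $|y|\le1$ contributes at least

$$
g\Big(\min\Big\{1,\frac{R(1-|y|)}{R|y|+1}\Big\}\Big)
$$

to the load at $b(o)$. This increases to $\hat g(y)=g(\min\{1,(1-|y|)/|y|\})$. For $v\in(0,1]$, the set where $\hat g\ge g(v)$ has area $\pi/(1+v)^2$. Hence $\int_{B(0,1)}(e^{s\hat g}-1)=\pi\Gamma(s)$. So (7) holds with $D=F=B(0,1)$ and $\varphi=\gamma_{\rm dom}\hat g$, and the same computation gives the stated bound.

**Step 2: reduction to finitely many patterns.** Apply Lemma 3 with $M=\max(1,4/\kappa)$ and a constant $w$ so large that the bound in (c) is at most $\delta t$. Divide all lengths by $\sqrt T$. The BS and device intensities become $T$ and $t$. Also $\mathcal B\cup\Lambda\subset B(0,4w)$ and $|\Lambda|\le C_wt$.

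Choose a constant $\beta\in(0,1)$ with $C_wg(\sqrt\beta)\le\delta$. Take it so small that, except with probability $C_\beta e^{-MT}$, every disc of radius $\sqrt\beta$ centered in $B(0,4w)$ contains at most $\delta t/\kappa$ points of $\Phi_0$. This is possible because each such disc lies in one of finitely many fixed discs of radius $2\sqrt\beta$, and $\mathbb P(\mathrm{Poisson}(\mu)\ge k)\le(e\mu/k)^k$ for $k\ge\mu$.

Suppose these events hold and $h>t$. Choose a finite $J\ni o$ with $\min_{j\in J}\ell_j(J)>t$. Let $\mathcal B_1$ be the nonempty set of BSs serving $J\cap\Lambda$. They are heavy, so (c) gives $I_b(J\cap\Lambda)\ge(1-\delta)t$ for $b\in\mathcal B_1$.

Obtain $A$ from $J\cap\Lambda$ by discarding $o$ and all devices with $r(y)<\beta$. At each $b\in\mathcal B_1$, the loss is at most $\delta t$ from $o$, at most $\delta t$ from the other discarded devices within distance $\sqrt\beta$, and at most $C_wt\,g(\sqrt\beta)\le\delta t$ from the rest. Hence

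$$
I_b(A)\ge(1-4\delta)t\quad(b\in\mathcal B_1),\qquad r(y)=\operatorname{dist}(y,\mathcal B_1)\ge\beta\quad(y\in A).
$$

Take a square grid of small constant side $\xi$. Let $S$ be the set of centers of the squares meeting $\mathcal B_1$. Let $D$ be the union of the closed squares meeting $A$. The pattern $(S,D)$ belongs to a finite family $\mathcal P_\delta$ that depends on neither $t$ nor $\alpha$. We add the disc pattern to this family.

For $y\in A$ we have $|d(y)-r(y)|\le\xi$. If $b'\in\mathcal B_1$ lies in the square with center $b$, then

$$
\frac{d(y)}{|y-b|}\ge\frac{r(y)}{|y-b'|}-\frac{2\xi}\beta.
$$

Since $g$ is Lipschitz and $|A|\le C_wt$, a small enough $\xi$ gives

$$
\sum_{y\in\Phi_0\cap D}g_b(y)\ge(1-5\delta)t\qquad\text{for all }b\in S.\tag{9}
$$

Each $y\in D$ is within $2\xi$ of some $y'\in A$, and $|d(y)-r(y')|\le3\xi$. If $5\xi<\delta\beta$, then $d(y)>0$, and $B(y,(1-\delta)d(y))$ lies in the interior of $B(y',r(y'))$. Therefore

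$$
F_\delta=\bigcup_{y\in D}B\big(y,(1-\delta)d(y)\big)\ \text{ contains no BS.}\tag{10}
$$

**Step 3: the probability of one pattern.** We first recall why shrinking finitely many discs about their centers by a factor $\lambda<1$ leaves at least a fraction $\lambda^2$ of the area of their union. Order the discs $B(y_k,r_k)$ by decreasing radius. If $z$ lies in disc $k$ but not in an earlier disc $j$, then

$$
|y_k+\lambda(z-y_k)-y_j|\ge|z-y_j|-(1-\lambda)r_k>\lambda r_j.
$$

So the parts of the discs not covered by earlier discs have disjoint shrunken images, which proves the assertion.

Cover the compact set $F$ by finitely many discs $B(y,(1+\delta')d(y))$ with $y\in D$. Shrink them by the factor $(1-\delta)/(1+\delta')$ and let $\delta'\to0$. This gives $|F_\delta|\ge u|F|$, where $u=(1-\delta)^2$. For a fixed pattern, (10) therefore has probability at most $e^{-uT|F|}$.

The event (9) implies $\sum_{y\in\Phi_0\cap D}\varphi(y)\ge(1-5\delta)\gamma(P)t$. Apply Chernoff's bound with parameter $u$, using $e^{u\varphi}-1\le u(e^\varphi-1)$ and (7). The probability of (9) is at most

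$$
\exp\big(-u(1-5\delta)\gamma(P)t+uT|F|\big).
$$

The events (9) and (10) are independent, so the terms $uT|F|$ cancel. Put $\gamma_\delta=\min_{P\in\mathcal P_\delta}\gamma(P)$. The disc pattern gives $\gamma_\delta t\le MT$. Summing over $\mathcal P_\delta$ and adding the exceptional events, we obtain, for large $T$,

$$
\mathbb P(h>t)\le C_\delta\,e^{-(1-7\delta)\gamma_\delta t}.\tag{11}
$$

**Step 4: uniformity in $\alpha$.** Since $\gamma_\delta\ge\gamma$ and $\gamma t\ge cT$, the bound (11) gives the required uniform upper bound on $\mathbb P(h>t)$.

For the lower bound, fix $\alpha$ and compare (8) with (11) as $t\to\infty$. This gives $(1-7\delta)\gamma_\delta\le\gamma(P)$ for every pattern $P$. Hence $\gamma_\delta\le\gamma/(1-7\delta)$ for every $\alpha\ge1$. Applying (8) to the finitely many patterns in $\mathcal P_\delta$ now yields

$$
\mathbb P(h>t)\ge\exp\Big(-(1+o(1))\frac{\gamma t}{1-7\delta}\Big)
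$$

uniformly in $\alpha$. Letting $\delta\to0$ completes the proof. ∎
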